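\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\begin{document}

\title{Connectivity-Preserving Coordination of Euler-Lagrange Networks in a Spherical Shell: A Sharp Threshold on the Communication Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when networked Euler-Lagrange systems can be coordinated without losing a link if their end effectors must stay in a common spherical shell, as those of spatial arms must in order to avoid elbow singularities. For systems that start at rest and whose actuators more than balance gravity, the answer changes when the communication radius $r$ reaches the diameter $2\rho$ of the central hole. If $r\geq2\rho$, every network can be coordinated. If $r>2\rho$ and the dynamics are regular throughout the shell, a bounded distributed output feedback controller coordinates every connected network from almost every state below a prescribed energy. If $r<2\rho$, every proximity network that is dense enough around the hole is frozen: up to a small error, the directions of its innermost agents can only rotate together. Moreover, for rational data and every fixed $r<2\rho$, deciding whether a network with prescribed links can be coordinated is PSPACE-complete.
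\end{abstract}

\section{Introduction}

Connectivity-preserving coordination steers the agents of a multi-agent system to a common position while every initial communication link stays within range. Gradients of link potentials achieve it for first-order agents~\cite{Ji,Ajorlou}, for double integrators~\cite{Su} and for Euler-Lagrange systems~\cite{Dong}. Yang, Constantinescu and Shi~\cite{Yang} have coordinated end effectors with bounded actuators and without velocity sensors, and have noted that their conditions can always be met by systems starting at rest. Their analysis presupposes that the arms avoid kinematic singularities. However, an arm with two unequal links has a hole in its workspace, and it is singular on the boundary of that hole. Communication links that surround the hole pull the end effectors towards it.

In the plane, a ring of agents around a disk cannot gather unless some link stretches to the diameter of the disk~\cite[Example~17]{Markdahl}. In space, a ring slips off, and suitable gradient laws synchronize every connected graph on the sphere almost globally~\cite{MTG,CRMB}. Those laws let links stretch freely, and steeper potentials can have spurious minima~\cite{CRMB}. Nets of strings that hold a sphere are classical~\cite{Besicovitch}, and the rigidity of such nets among realizations of degree one has been studied in~\cite{Connelly}. Around a ball of radius $\rho$, though, the degree of a triangulated network is protected only for communication radii $r\leq\sqrt3\rho$. Beyond that value, a triangle of links can sweep across the centre.

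Motion planning is PSPACE-hard for planar linkages~\cite{HJW}, for sliding blocks~\cite{HD} and for connected teams on graphs~\cite{Tateo}. So is the reconfiguration of graph homomorphisms into certain discrete spheres~\cite{LNS}. These results rely on rigid parts, a designed environment or a prescribed target configuration. None of these is available in rendezvous around a ball.

This paper determines the communication radii for which coordination in a spherical shell is always possible. Under the assumptions of Section~\ref{sec:problem}, it shows that:
\begin{enumerate}
\item for $r\geq2\rho$, every network at rest can be coordinated, and for $r>2\rho$, a modification of the output feedback controller of~\cite{Yang} succeeds from almost every state below a prescribed energy;
\item for every $r<2\rho$, no control can coordinate a proximity network that is dense enough around the hole;
\item for every fixed $r<2\rho$, solvability is PSPACE-complete when the data are rational and the links are part of the input.
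\end{enumerate}
The two negative results follow from a rigidity estimate that does not use the degree. In the third result, the estimate holds a frame of agents in place until a computation mounted on that frame releases it.

\section{Problem Statement}\label{sec:problem}

Consider $N$ systems with task space dynamics
\begin{equation}\label{dyn}
M_i(x_i)\ddot x_i+C_i(x_i,\dot x_i)\dot x_i+g_i(x_i)=f_i,
\end{equation}
whose end effector positions $x_i$ must remain in
\[
\mathcal W=\{x\in\mathbb R^3:\rho<\|x\|<R\},\qquad 0<\rho<R.
\]
For an elbow arm with link lengths $l_1\neq l_2$, the radii are $\rho=|l_1-l_2|$ and $R=l_1+l_2$. The dynamics have the usual properties:
\begin{enumerate}[label=P.\arabic*]
\item $M_i$, $C_i$ and $g_i$ are smooth on $\mathcal W$, $M_i$ is symmetric positive definite, and $C_i$ is linear in $\dot x_i$.
\item $\dot M_i-2C_i$ is skew-symmetric.
\end{enumerate}
With $x_{ij}=x_i-x_j$ and superscripts denoting components, the assumptions follow~\cite{Yang}:
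\begin{enumerate}[label=A.\arabic*]
\item The controls obey $|f_i^k|\leq\bar f_i^k$, and $|g_i^k|\leq\bar g_i^k<\bar f_i^k$ on $\mathcal W$.
\item The communication graph, with edge set $\mathcal E$, is fixed, undirected and connected.
\item $x_i(0)\in\mathcal W$ for all $i$, and $\|x_{ij}(0)\|<r$ for $\{i,j\}\in\mathcal E$.
\end{enumerate}
Two systems within range need not be adjacent unless this is stated.

\begin{problem}\label{prob}
For a network~\eqref{dyn} initially at rest, find controls, possibly centralized, such that: 1) $x_i(t)\in\mathcal W$ for all $i$ and $t$; 2) $\|x_{ij}(t)\|<r$ for all $\{i,j\}\in\mathcal E$ and all $t$; 3) $x_{ij}(t)\to0$ for all $i,j$.
\end{problem}

Let $S$ be the unit sphere, and let $p_i=x_i/\|x_i\|$ be the direction of system $i$.
\begin{enumerate}[label=D.\arabic*]
\item A configuration in $S^N$ is \emph{feasible} if $\rho\|p_i-p_j\|<r$ on all edges. A \emph{motion} is a continuous path of feasible configurations.
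\end{enumerate}
For $r<2\rho$, feasibility means that adjacent directions make an angle smaller than
\[
\theta=2\arcsin\frac{r}{2\rho}\in(0,\pi).
\]
\begin{enumerate}[label=L.1]
\item Problem~\ref{prob} is solvable if and only if a motion joins the initial directions to a configuration with $p_1=\dots=p_N$.
\end{enumerate}
To verify L.1, write
\begin{equation}\label{polar}
\|x_{ij}\|^2=(\|x_i\|-\|x_j\|)^2+\|x_i\|\|x_j\|\|p_i-p_j\|^2.
\end{equation}
The directions of any solution therefore form a motion. At some finite time they lie in a cap of diameter less than $r/\rho$, within which they can be gathered.

Conversely, by compactness, a motion scaled to a radius $\rho'$ slightly above $\rho$ keeps all links shorter than $r$. Its starting point is reached by replacing each $\|x_i\|$ with $\min\{\|x_i\|,s\}$ and lowering $s$ to $\rho'$. By~\eqref{polar}, this lengthens no link. The constraints are open, so the resulting path can be made smooth. Traversing it slowly from rest to rest requires forces arbitrarily close to $g_i$, which A.1 allows.

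The planar analogue is simple. In an annulus with $r\leq2\rho$, each link has a signed angle in $(-\pi,\pi)$, and the sum of these angles around a cycle cannot change. If all cycle sums vanish, the directions lift to real angles, which can be scaled to zero. Winding numbers thus decide the planar problem. They have no counterpart on $S$, where every loop is contractible.

\section{Main Result}

The letter $K$ denotes positive constants that may change from line to line.

\subsection{Output Feedback Above the Threshold}

If $r>2\rho$, all of $S^N$ is feasible. If $r=2\rho$, the infeasible configurations form finitely many submanifolds $\{p_i=-p_j\}$ of codimension two, whose complement is connected. In both cases, L.1 solves Problem~\ref{prob}.

To obtain a distributed solution for $r>2\rho$, choose $\rho<\rho_0<\min\{R,r/2\}$, set $z_0=4\rho_0^2/r^2$, and define
\begin{align*}
\psi(z)&=z-\frac{z^2}{4}+\frac{(1-z_0)^3}{4}\,\frac{z}{1-z},\\
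\beta(s)&=\frac{(s-\rho_0)^2}{(s-\rho)(R-s)},\\
U(x)&=\sum_{\{i,j\}\in\mathcal E}\psi\big(\|x_{ij}\|^2/r^2\big)+\sum_i\beta(\|x_i\|).
\end{align*}
Then $\psi'>0$ on $[0,1)$, $\psi''\leq0$ on $[0,z_0]$, and $\beta'(s)$ has the sign of $s-\rho_0$. On the set where requirements 1) and 2) hold, $U$ is analytic and nonnegative and has compact sublevel sets. With the filter of~\cite{Yang} and positive gains, let
\begin{equation}\label{ctrl}
f_i=-k_p\nabla_iU-\kappa\vartheta_i+g_i,\qquad
\vartheta_i=\dot{\hat x}_i=-\zeta\hat x_i+x_i.
\end{equation}
Stack the variables and write $v=\dot x$. By P.2,
\[
V=U+\frac{v^{\mathsf T}Mv+\kappa\|\vartheta\|^2}{2k_p}
\quad\text{obeys}\quad
\dot V=-\frac{\kappa\zeta}{k_p}\|\vartheta\|^2.
\]
Hence each compact set $\{V\leq c\}$ is invariant. On it, the controls respect their bounds if
\begin{equation}\label{gain}
k_p\max_{U\leq c}\|\nabla_iU\|+\sqrt{2k_p\kappa c}+\bar g_i^k\leq\bar f_i^k\quad\forall i,k.
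\end{equation}

\emph{Critical points.} Let $\nabla U(x)=0$. An outermost agent $i$ has $x_i\cdot x_{ij}\geq0$ for all $j$, so $\beta'(\|x_i\|)\leq0$. All radii are therefore at most $\rho_0$, and all arguments of $\psi$ are at most $z_0$. If the directions coincide, summing the equilibrium equations gives $\sum_i\beta'(\|x_i\|)=0$. All radii then equal $\rho_0$, and the network is coordinated.

Otherwise, apply the variation of~\cite{MTG,CRMB}. Keep the radii fixed and move each $p_i$ along a great circle with initial velocity $e-(e\cdot p_i)p_i$. As $e$ runs over the standard basis $e_1,e_2,e_3$, the second derivatives of $c_{ij}=p_i\cdot p_j$ add up to
\[
2(1+c_{ij}^2)-4c_{ij}=2(1-c_{ij})^2.
\]
By~\eqref{polar}, $\psi'>0$ and $\psi''\leq0$, the three second derivatives of $U$ have a negative sum. Thus $\nabla^2U$ has a negative eigenvalue. The characteristic matrix of the linearized closed loop,
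\[
s^2M+k_p\nabla^2U+\frac{\kappa s}{s+\zeta}I,
\]
is symmetric, has a negative eigenvalue at $s=0$, and is positive definite for large $s$. It is singular for some $s>0$, so the equilibrium has an unstable eigenvalue.

\emph{Convergence.} Following the method of~\cite{HJ}, put $y=\nabla U$, $\chi=\|\vartheta\|+\|v\|+\|y\|$ and
\[
V_\eta=V-\eta^2\vartheta^{\mathsf T}v+\eta^3y^{\mathsf T}Mv.
\]
On $\{V\leq c\}$,
\begin{align*}
\tfrac{d}{dt}(-\vartheta^{\mathsf T}v)&\leq-\|v\|^2+K\|\vartheta\|\chi,\\
\tfrac{d}{dt}(y^{\mathsf T}Mv)&\leq-k_p\|y\|^2+K(\|v\|+\|\vartheta\|)\chi.
\end{align*}
In the variables $\|\vartheta\|$, $\eta\|v\|$ and $\eta^{3/2}\|y\|$, the resulting bound on $\dot V_\eta$ is a fixed negative definite form plus a form with coefficients $O(\eta^{1/2})$. So $\dot V_\eta\leq-\chi^2/K$ for a small fixed $\eta$. By LaSalle's principle, $\chi\to0$, and $U$ and $V_\eta$ share a limit $U^*$.

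The {\L}ojasiewicz inequality~\cite{Loj}, applied near the compact limit set, gives $|U-U^*|^{1-\lambda}\leq K\|y\|$ for large $t$ and some $\lambda\in(0,\frac12]$. It follows that $(V_\eta-U^*)^{1-\lambda}\leq K\chi$, and
\[
-\tfrac{d}{dt}(V_\eta-U^*)^\lambda\geq\chi/K
\]
unless the state is already an equilibrium. Hence $\chi$ is integrable, and the state converges to a single equilibrium.

By the centre-stable manifold theorem~\cite[Thm.~III.7]{Shub}, an equilibrium with an unstable eigenvalue has a neighbourhood in which only a null set of states can remain forever. Countably many such neighbourhoods cover the uncoordinated equilibria. Preimages of null sets under the integer-time maps of the flow are null, so these equilibria attract a null set. The following theorem has been proved.

\begin{theorem}\label{thm1}
Assume P.1--P.2 and A.1--A.3. If $r\geq2\rho$, Problem~\ref{prob} is solvable. If $r>2\rho$ and~\eqref{gain} holds, then from every state with $V<c$ the controller~\eqref{ctrl} respects the actuation bounds, the workspace and all links. From Lebesgue-almost every such state, it drives all end effectors to one point.
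\end{theorem}

\noindent\textbf{Remark.} For any $c$, a small $k_p$ satisfies~\eqref{gain}; this scaling comes from~\cite{Yang}. If $c>U(x(0))$, the set $\{V<c\}$ is a neighbourhood of the state $(x(0),v=0,\vartheta=0)$. A particular rest state may still belong to the exceptional null set. The condition $r>2\rho$ is what keeps the steep part of $\psi$ away from all equilibria.

\subsection{Dense Networks Below the Threshold}\label{sec:dense}

From here on, $r<2\rho$, and $K$ does not depend on the network. Let $p,q\in S$ make an angle $\theta'\leq\theta$ close to $\theta$, and let $n,n'$ be the unit tangents at $p,q$ that point towards each other. For $p+\xi$ and $q+\xi'$ in $S$,
\begin{multline}\label{exact}
(p+\xi)\cdot(q+\xi')=\cos\theta'+\sin\theta'\,(\xi\cdot n+\xi'\cdot n')\\
+\xi\cdot\xi'-\tfrac12\cos\theta'\,(\|\xi\|^2+\|\xi'\|^2).
\end{multline}
A link between these two points therefore implies
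\begin{equation}\label{link}
\xi\cdot n+\xi'\cdot n'\geq-K\big(\theta-\theta'+\|\xi\|^2+\|\xi'\|^2\big).
\end{equation}

A \emph{flag} $F=(p,n)$ is a point of $S$ with a unit tangent. It is identified with the rotation matrix $[p,n,p\times n]$. Let $G_s$ advance a flag by arc length $s$ along its great circle, and let $T_\phi$ turn its tangent by $\phi$. Both are right multiplications in $SO(3)$, so they preserve Haar measure. The map
\begin{equation}\label{turn}
(\phi_1,\phi_2,\phi_3)\mapsto T_{\phi_3}G_\alpha T_{\phi_2}G_\alpha T_{\phi_1}F
\end{equation}
is a local diffeomorphism wherever $\sin\alpha\sin\phi_2\neq0$. Indeed, its partial derivatives are infinitesimal rotations about the three turning points, and these points are then linearly independent.

The rigidity estimate is the following lemma.
\begin{enumerate}[label=L.2]
\item Let $\sin\alpha\neq0$. There is a $K$ with the following property for all $\alpha'$ close enough to $\alpha$ and all $b\geq0$. Let $\Phi:S\to S$ be Borel, with $\sup\|\Phi(p)-p\|\leq1$, $\Phi(e_1)=e_1$ and $\Phi(e_2)\cdot e_3=0$. If $h(p,n)=\Phi(p)\cdot n$ satisfies
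\begin{equation}\label{shift}
h(G_{\alpha'}F)-h(F)\leq b\quad\text{for every flag }F,
\end{equation}
then $\sup\|\Phi(p)-p\|\leq Kb$.
\end{enumerate}

Let $\xi(p)$ be the tangential part of $\Phi(p)-p$. Then $h=\xi\cdot n$ and $\|\Phi(p)-p\|\leq2\|\xi(p)\|$. It suffices to show that every bounded Borel tangent field obeying~\eqref{shift} is uniformly within $Kb$ of a rotation field $p\mapsto\omega\times p$. The conditions at $e_1$ and $e_2$ then force $\|\omega\|\leq Kb$.

Suppose that this fails. Rotation fields do not affect the left side of~\eqref{shift}. After subtracting the nearest one and rescaling, there are fields $\xi_k$ whose supremum norm and uniform distance from the rotation fields both equal $1$. Their functions $h_k$ obey~\eqref{shift} with $\alpha_k\to\alpha$ and $b_k\to0$. Pass to a subsequence that converges weakly in $L^2$ to a field $\xi$.

\emph{The limit is a rotation field.} Testing against nonnegative continuous functions gives $h\circ G_\alpha\leq h$ almost everywhere. The two sides have equal integrals, so $h\circ G_\alpha=h$. The complex $L^2$ tangent fields with this property form a closed rotation-invariant space, which is the closed sum of its irreducible subspaces. By the decomposition into vector spherical harmonics, each of these subspaces is generated by a highest weight field
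\[
A\,\nabla Y+B\,p\times\nabla Y,\qquad Y=(p^1+\mathrm ip^2)^l,\quad l\geq1.
\]
Along the great circle $(\cos s,0,\sin s)$, this smooth field has
\[
h(s)=A\,\tfrac{d}{ds}\cos^ls+\mathrm iBl\cos^{l-1}s.
\]
This function has period $\alpha$, and $\sin\alpha\neq0$, so it contains neither frequency $1$ nor frequency $2$. Its two terms have frequencies of opposite parity and cannot cancel. The first contains frequency $1$ or $2$ unless $A=0$. The second does so unless $B=0$ or $l=1$. Hence $A=0$ and $l=1$, which gives exactly the rotation fields.

\emph{The remainder cannot vanish weakly.} Replace $\xi_k$ by $\xi_k-\xi$. The new fields obey~\eqref{shift}, tend weakly to zero, and have supremum norms in $[1,2]$. Choose flags $F_k$ with $h_k(F_k)\leq-3/4$, and pass to a subsequence along which they converge. A turn $T_\phi$ raises $h_k$ by at most $2|\phi|$, and a step $G_{\alpha_k}$ raises it by at most $b_k$. Thus, for large $k$ and all $|\phi_j|\leq1/12$,
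\[
h_k(T_{\phi_3}G_{\alpha_k}T_{\phi_2}G_{\alpha_k}T_{\phi_1}F_k)\leq-\tfrac14+2b_k\leq-\tfrac18.
\]
These maps of $(\phi_1,\phi_2,\phi_3)$ converge in $C^1$ to a map~\eqref{turn}. For large $k$, their images therefore contain a fixed nonempty open set of flags. This contradicts weak convergence to zero and proves L.2.

Now let $\delta$ be small. Suppose that every point of the inner sphere $\rho S$ is closer than $\delta$ to some $x_i(0)$, and that all pairs with $\|x_{ij}(0)\|\leq r-\delta$ are adjacent. Assign to each $p\in S$, in a Borel way, an agent that starts closer than $\delta$ to $\rho p$. Let $\Phi_t(p)$ be the direction of that agent at time $t$. If $2\rho\sin(\theta'/2)=r-3\delta$, the agents assigned to any two points at angle $\theta'$ are adjacent.

Rotate the configuration at each time so that
\begin{equation}\label{norm}
\Phi_t(e_1)=e_1,\quad\Phi_t(e_2)\cdot e_3=0,\quad\Phi_t(e_2)\cdot e_2>0.
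\end{equation}
This rotation is continuous while the two directions involved are not parallel. Initially, $\sup\|\Phi_t(p)-p\|\leq K\delta$. As long as this supremum is at most $\sqrt\delta$, inequality~\eqref{link} gives~\eqref{shift} with $\alpha'=\theta'$ and $b=K\delta$. Then L.2 bounds the supremum by $K\delta<\sqrt\delta$, and by continuity the bound holds forever. Any agent with $\|x_i(0)\|<\rho+\delta$ can be assigned to some point other than $e_1,e_2$ without changing the rotation. This proves the second theorem.

\begin{theorem}\label{thm2}
Let $r<2\rho$. There are $K,\delta_0>0$, depending only on $r$ and $\rho$, such that the following holds for $0<\delta\leq\delta_0$. Suppose that every point of $\rho S$ is closer than $\delta$ to some $x_i(0)$, and that all pairs with $\|x_{ij}(0)\|\leq r-\delta$ are adjacent. Along any continuous trajectory in $\mathcal W^N$ that keeps all links, there are rotations $O(t)$ with
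\[
\|p_i(t)-O(t)p_i(0)\|\leq K\delta
\]
for all $t$ and all $i$ with $\|x_i(0)\|<\rho+\delta$. In particular, Problem~\ref{prob} is unsolvable, whatever the actuation bounds.
\end{theorem}

\noindent\textbf{Remark.} Such networks are typical. Draw $N$ positions independently and uniformly from $\mathcal W$, and link all pairs within range. For fixed $r<2\rho$, the hypotheses hold with probability tending to one as $N\to\infty$.

\subsection{Deciding Solvability Below the Threshold}

The reduction starts from the following question. A formula in conjunctive normal form is given, with three literals per clause, possibly repeated, and no tautological clause. A satisfying assignment is given in which a marked variable is false. Can that variable be made true by flipping one variable at a time while the formula stays satisfied? This question is PSPACE-hard, because it contains the edge reversal problem for AND/OR constraint graphs~\cite{HD}. There, each edge orientation is a variable and each vertex constrains three edges.

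By L.1, the network can be built on $S$. It suffices to treat $\theta\geq\pi/2$. For smaller $\theta$, choose an integer $k$ with $k\theta\in[\pi/2,\pi)$, build the network for the angle $k\theta$, and divide each link into $k$ equal arcs by relay agents. Motions of the undivided network extend to the relays. Motions of the divided network restrict to the original agents, by the triangle inequality.

The following lemma will dismantle the network.
\begin{enumerate}[label=L.3]
\item Let $\theta\geq\pi/2$. If a graph can be emptied by repeatedly deleting a vertex of degree at most two, its set of feasible configurations is path-connected.
\end{enumerate}
Indeed, forgetting the first deleted vertex is an open map. Its image is the feasible set of the smaller graph, except that for $\theta=\pi/2$ the two neighbours of that vertex cannot be antipodal. This exception has codimension two, so the image is connected by induction. Each fibre is an intersection of at most two open caps of $S$, and is connected. The feasible set is therefore connected. Being open, it is path-connected.

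The construction uses a small $\sigma>0$, depending on $\theta$, and a much smaller $\delta>0$, depending on $\theta$ and $\sigma$. Put $\theta'=\theta-3\delta$. Constants $K$ and $O(\cdot)$ depend only on $\theta$, while $K_\sigma$ may also depend on $\sigma$. Every agent has a nominal position in $S$.

\subsubsection{Anchors and walls}
Take a finite set $P\subset S$ and a Borel nearest-point map $p\mapsto[p]\in P$ that moves points by an angle of at most $\delta$. Include in $P$ the points $e_1$, $e_2$ and the point $u(\sigma)$ defined below. Place one agent, an \emph{anchor}, at each point of $P$.

Giving an agent a \emph{wall} at $p$ means linking it to an agent with nominal position $[p]$. That agent is either the anchor or a new \emph{pin} that serves only this wall. The links that hold pins in place are described in part~5.

\subsubsection{Ropes}
Given flags $(q_0,n_0^+)$ and $(q_L,n_L^-)$, there is a spherical polygon $q_0,\dots,q_L$ with sides $\theta'$ such that $n_j^\pm$ is the unit tangent at $q_j$ towards $q_{j\pm1}$, and
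\[
\|n_j^-\times n_j^+\|\geq1/K\qquad(0<j<L).
\]
The number $L$ depends only on $\theta$. To see this, note that by~\eqref{turn} the products $T_{\phi_3}G_\theta T_{\phi_2}G_\theta T_{\phi_1}G_\theta$ with all $\sin\phi_j\neq0$ cover a ball of the bi-invariant metric of $SO(3)$. Radii add when such balls are multiplied. A fixed number of these products, followed by one more $G_\theta$, therefore reaches every group element. Each solution is a regular point of the product map, so it persists under small changes of the target and of $\theta$. Compactness gives the uniform bound.

A \emph{rope} between two end agents is a path of links through new agents with nominal positions $q_1,\dots,q_{L-1}$. The agent at $q_j$ has a wall at angle $\theta'$ from $q_j$, in the direction $-(n_j^-+n_j^+)$. Let $\xi_j$ be the displacement of the $j$-th agent from $q_j$, and let $a_j^\pm=\xi_j\cdot n_j^\pm$. The $2L-1$ \emph{slacks}
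\[
a_j^++a_{j+1}^-\ \ (0\leq j<L),\qquad-(a_j^-+a_j^+)\ \ (0<j<L)
\]
add up to $a_0^++a_L^-$.

Suppose that $b\geq\delta$ bounds all $\|\xi_j\|^2$ and the distances of the wall agents from their wall points. In a feasible configuration, \eqref{link} makes every slack at least $-Kb$. The sum then bounds every slack from above as well. Hence
\begin{align}
a_0^++a_L^-&\geq-Kb,\label{rope1}\\
\|\xi_j\|&\leq K\big(|a_0^+|+|a_L^-|+b\big)\quad(0<j<L).\label{rope2}
\end{align}

Conversely, suppose that the wall agents are at their nominal positions, the end displacements are $O(\sigma)$, and
\begin{equation}\label{rope3}
a_0^++a_L^-\geq\sigma/13.
\end{equation}
Make all slacks equal. This determines the interior agents continuously from the ends, with displacements $O(\sigma)$. By~\eqref{exact}, all links of the rope hold, since the slacks dominate the errors $O(\sigma^2+\delta)$.

\subsubsection{Sliders}
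Fix $u_0,w_0\in S$ at angle $\theta'$, and a unit vector $\nu$ orthogonal to both. Let $\gamma_\phi$ be the unit speed great circle that leaves $w_0$ at azimuth $\phi$, measured from $u_0$ towards $\nu$. For $0\leq s\leq\sigma$, put $u(s)=\gamma_\phi(\theta')$, where $\phi=\arcsin(s/\sin\theta')$.

A \emph{$u$-slider} is an agent with nominal position $u_0$ and with walls at:
\begin{itemize}
\item the point $w_0$;
\item the points $\gamma_\phi(2\theta')$ with $|\phi|\leq1/4$, which give finitely many links after rounding to $P$;
\item the two points at angle $\theta'$ from the ends of the arc $u([0,\sigma])$, along the tangents that point into the arc.
\end{itemize}
Its \emph{activity} is the component of its position along $\nu$, which equals $s$ at $u(s)$.

When the wall agents are at their nominal positions, the slider can traverse the whole arc. This is clear for the first wall. It holds for the end walls because the angles to them vary monotonically along the arc. For the remaining walls,
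\[
\gamma_\phi(\theta')\cdot\gamma_{\phi'}(2\theta')=\cos\theta'\big[1-2\sin^2\theta'\,(1-\cos(\phi-\phi'))\big],
\]
and the bracket lies in $[3/4,1]$. The angle is thus at most $\theta'$ if $\theta>\pi/2$, and at most $\theta-2\delta$ if $\theta=\pi/2$. Rounding adds at most $\delta$.

Conversely, consider a feasible slider within $\sigma^{3/4}$ of $u_0$, whose wall agents are within $K\delta$ of their nominal positions. Write its position as $\gamma_\phi(d)$. The walls at $w_0$ and at $\gamma_\phi(2\theta')$ give $|d-\theta'|\leq K\delta$. The end walls are transverse to the circle $d=\theta'$, so they confine the slider to within $K\delta$ of the arc.

A \emph{$w$-slider}, its arc $w(t)$ and its activity are defined by exchanging $u_0$ with $w_0$ and replacing $\nu$ by $-\nu$. If $\phi,\phi'$ are the azimuths of $u(s),w(t)$, then
\begin{align}
u(s)\cdot w(t)&=\cos\theta'-st\nonumber\\
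&\quad-\cos\theta'\sin^2\theta'\,(1-\cos\phi)(1-\cos\phi')\nonumber\\
&\leq\cos\theta'-(1-|\cos\theta'|)\,st,\label{nand}
\end{align}
with equality if $st=0$. A link between the two sliders thus lets either of them be active, but not both.

\subsubsection{Variables and clauses}
Each variable receives a $u$-slider for its positive literal, a $w$-slider for its negative literal, and a link between them. Let $u_*$ be the $u$-slider of the marked variable.

Fix $y_0\in S$ and unit tangents $n_1,n_2,n_3$ at $y_0$ with zero sum. Each clause receives an agent with nominal position $y_0$, and three ropes that end at this agent. The $k$-th rope starts at the slider of the $k$-th literal, with flag $(u_0,\nu)$ or $(w_0,-\nu)$, and its end flag is $G_{\sigma/4}(y_0,n_k)$. If that slider has activity $s_k$ and the clause agent is at $y$, this rope has
\begin{equation}\label{clause}
a_0^++a_L^-=s_k+(y-y_0)\cdot n_k-\tfrac\sigma4+O\big(\sigma^2+\sigma\|y-y_0\|\big).
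\end{equation}
The sliders, the clause agents and the interior agents of these ropes are the \emph{logic agents}. The walls of $u_*$ are anchors. The walls of all other logic agents are pins.

\subsubsection{Braces and pins}
Let $m=2$ if $\theta>\pi/2$ and $m=3$ if $\theta=\pi/2$, so that $\sin m\theta\neq0$. Write $\Gamma_F$ for the unit speed great circle of a flag $F$. Partition the flags into finitely many sets of diameter at most $\delta$, on each of which the anchors $[\Gamma_F(0)]$ and $[\Gamma_F(m\theta')]$ are constant. For one $F$ from each set, join these two anchors by a \emph{brace}. This is a path through new pins with nominal positions $\Gamma_F(j\theta')$, $0<j<m$.

Every pin, whether in a wall or in a brace, is the end agent of three \emph{supply ropes}. Their end flags lie at the nominal position of the pin and have tangents with zero sum. Their walls are anchors, so they create no further pins.

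Each supply rope starts at its own new agent, a \emph{trigger}, with nominal position $w_0$. Its starting flag is $(w_0,-n(3\sigma/4))$, where $n(s)$ is the unit tangent at $w_0$ towards $u(s)$. Every trigger is also linked to $u_*$ and to the anchor at $u(\sigma)$. The anchors, pins, triggers and interior agents of supply ropes are the \emph{support agents}.

\subsubsection{Initial configuration}
Put the support agents at their nominal positions. Put the sliders on their arcs, with activity $\sigma$ for true literals and $0$ for false ones. Place each clause agent near $y_0$ so that
\begin{equation}\label{place}
(y-y_0)\cdot n_k=\tfrac13(s_1+s_2+s_3)-s_k,\quad k=1,2,3.
\end{equation}
Whenever some $s_k$ equals $\sigma$, expression~\eqref{clause} is at least $\sigma/12-O(\sigma^2)$. Then~\eqref{rope3} holds, and equal slacks place the remaining logic agents. The resulting configuration is feasible, and the graph is connected.

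\subsubsection{A positive answer yields coordination}
Follow a sequence of flips until the marked variable becomes true. For each flip, lower the active slider to activity $0$, and then raise the other slider to activity $\sigma$. Every clause is satisfied before and after the flip and is not a tautology, so another variable satisfies it throughout. Rule~\eqref{place} and equal slacks therefore give a motion in which the support agents stand still.

At the end, $u_*$ coincides with the anchor at $u(\sigma)$. From then on, move these two agents as one vertex. The resulting graph can be emptied in the following order, with degree at most two at every deletion:
\begin{itemize}
\item the triggers;
\item the interior agents of each supply rope, starting from the trigger;
\item the pins;
\item the interior agents of the clause ropes, then the clause agents, then the sliders other than $u_*$;
\item the other anchors, and finally the merged vertex.
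\end{itemize}
By L.3, the network can be coordinated.

\subsubsection{A negative answer prevents coordination}
Consider any motion. Let $\Phi_t(p)$ be the position of the anchor $[p]$, and normalize by~\eqref{norm}. Initially, the following conditions hold with strict inequality:
\begin{enumerate}[label=(\alph*)]
\item support agents are within $\sqrt\delta$ of their nominal positions;
\item logic agents are within $\sigma^{3/4}$ of their nominal positions;
\item the activity of $u_*$ is at most $\sigma/2$.
\end{enumerate}
Suppose that they hold on $[0,t_1]$. It will be shown that they hold strictly there, so that they can never fail.

For any flag $F$, the agents of some brace lie within $K\sqrt\delta$ of the points $\Gamma_F(j\theta')$, $0\leq j\leq m$. Add~\eqref{link} over the links of that brace. The terms of the pins cancel, which leaves~\eqref{shift} with $\alpha'=m\theta'$ and $b=K\delta$. By L.2, all anchors are within $K\delta$ of their nominal positions.

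The walls of $u_*$ are anchors. By (b) and (c), $u_*$ is therefore within $K\delta$ of a point $u(s)$ with $0\leq s\leq2\sigma/3$. For a trigger with displacement $\xi$, inequality~\eqref{link} gives
\begin{equation}\label{trig}
\xi\cdot n(s)\geq-K\delta,\qquad\xi\cdot n(\sigma)\geq-K\delta.
\end{equation}
The vector $n(3\sigma/4)$ is a combination of $n(s)$ and $n(\sigma)$ with coefficients in $[1/K,K]$. Hence every supply rope has $a_0^+\leq K\delta$, and~\eqref{rope1} gives $a_L^-\geq-K\delta$. The three end tangents at a pin have zero sum, so every pin is within $K\delta$ of its nominal position.

Now~\eqref{rope1} gives $a_0^+\geq-K\delta$ as well. Together with~\eqref{trig}, this bounds the displacement of each trigger by $K_\sigma\delta$. Inequality~\eqref{rope2} bounds the displacements of the remaining support agents. Since $K_\sigma\delta<\sqrt\delta$, condition (a) is strict.

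All sliders are consequently within $K\delta$ of their arcs. Apply~\eqref{rope1} to the clause ropes with $b=K\sigma^{3/2}$. By~\eqref{clause},
\begin{equation}\label{sat}
s_k+(y-y_0)\cdot n_k\geq\sigma/4-K\sigma^{3/2},\quad k=1,2,3.
\end{equation}
These inequalities give $\|y-y_0\|\leq K\sigma$. By~\eqref{rope2}, every logic agent is then within $K\sigma$ of its nominal position, so (b) is strict.

Call a literal \emph{active} if its slider has activity above $\sigma/10$. By~\eqref{nand}, opposite literals are never both active. Summing~\eqref{sat} shows that every clause has an active literal. The assignments that make all active literals true thus form a nonempty subcube $Q(t)$ of satisfying assignments. Being active is an open condition, so $Q(t')\subseteq Q(t)$ for $t'$ near $t$. All the sets $Q(t)$, $0\leq t\leq t_1$, therefore consist of assignments reachable from the initial one. The marked variable is false in every such assignment, so the activity of $u_*$ is at most $\sigma/10$. Condition (c) is strict too.

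Conditions (a)--(c) hence hold throughout the motion, and the anchors never gather.

\subsubsection{Size and membership}
For fixed $\theta$, the network has size linear in that of the formula. Its initial directions come from a finite set that does not depend on the formula. Since all constraints are strict, these directions can be replaced once and for all by nearby rational points of $\mathcal W$, just outside $\rho S$, without changing solvability. The reduction thus runs in polynomial time.

By the proof of L.1, solvability asks whether $x(0)$ and a fixed coordinated configuration lie in the same component of a set defined by quadratic inequalities. For rational data, such connectivity questions are in PSPACE~\cite{Canny}. This completes the proof of the third theorem.

\begin{theorem}\label{thm3}
Fix rational numbers $0<\rho<R$ and $0<r<2\rho$, and assume P.1--P.2 and A.1. Given a graph and rational initial positions that satisfy A.2--A.3, deciding whether Problem~\ref{prob} is solvable is PSPACE-complete.
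\end{theorem}

\noindent\textbf{Remark.} Unless $\mathrm{NP}=\mathrm{PSPACE}$, no family of short, efficiently checkable certificates captures all solvable networks, or all unsolvable ones. In particular, nothing plays the role of the planar winding numbers. The reduction prescribes the links, and hardness is not claimed when all pairs within range are adjacent.

\noindent\textbf{Remark.} An elbow arm with three revolute joints is also singular on its base axis. Deleting a line from $\mathcal W$ removes a set of codimension two from the admissible positions, and does not change which of them can be joined. Lemma L.1 and all the statements on solvability therefore apply to such arms. The feedback part of Theorem~\ref{thm1} needs P.1 on the whole shell, because~\eqref{ctrl} does not steer around the axis.

\section{Examples}

The two examples below are verified analytically. Both have $\rho=1$~m and $R=2$~m. Four mutually adjacent end effectors rest at the vertices of a regular tetrahedron centred at the origin, with circumradius $1.02$~m and edge length about $1.666$~m.

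\subsection{Coordination Obstructed}

Let $r=1.7$~m. Since $r<\sqrt3\rho$, feasible directions satisfy $p_i\cdot p_j>-1/2$. The origin starts in the interior of their convex hull. To leave it, the origin must become a convex combination of three directions, with at least two positive weights $\lambda_i$. That would give
\[
0=\Big\|\sum_i\lambda_ip_i\Big\|^2>\sum_i\lambda_i^2-\sum_{i<j}\lambda_i\lambda_j\geq0.
\]
So no control coordinates even these four systems.

\subsection{Coordination Achieved}

Keep $r=1.7$~m and give up any one link. Since $\theta>\pi/2$, lemmas L.3 and L.1 make the problem solvable. Alternatively, keep all six links and let $r=2.2$~m. The choice $\rho_0=1.05$~m gives $z_0\approx0.911$. With $c>U(x(0))$ and gains obeying~\eqref{gain}, the controller~\eqref{ctrl} coordinates the network from almost every state near the given one.

\section{Conclusions}

This paper has added a workspace constraint to the connectivity-preserving coordination of Euler-Lagrange networks. For systems at rest in a common spherical shell, every network can be coordinated if and only if the communication radius is at least the diameter of the hole. Strictly above this threshold, and for dynamics regular on the shell, bounded distributed output feedback succeeds from almost every state below a prescribed energy. Below the threshold, dense proximity networks are frozen, and solvability for prescribed links is PSPACE-complete. The threshold for holes of other convex shapes remains open, as does the size of the smallest unsolvable network as $r$ approaches $2\rho$.

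\end{document}
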